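# Removing Heterogeneity with Momentum Takes Exponentially Many Rounds under Uniform Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods for Federated Learning (FL) ask little of the system: clients keep no state, and the server uses only the average update of each round. Under cyclic participation this is enough to cancel data heterogeneity, which is the principle behind Generalized Heavy-Ball Momentum (GHBM). We show that under uniform sampling the same cancellation takes exponentially many rounds.

Let $m$ of $K$ clients be sampled per round, and let $N=\binom Km$. For every server rule and every number of local steps, there is a one-dimensional quadratic problem on which the squared gradient after $T$ rounds is $\Omega(\min\{L\Delta,\,G^2/(mT)\})$. Here $L$ is the smoothness, $\Delta$ the initial gap and $G$ the gradient dissimilarity. The bound holds for all $T$ up to $N^{2/3}/\mathrm{polylog}\,N$, and plain averaging attains it. Earlier barriers for finite populations were polynomial in $K$.

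The bound holds even if the server knows how the clients deviate from their mean. For such a server, we prove that the exponent $2/3$ is optimal whenever $m\ge4$ and $m/K\to0$.

## 1 Introduction

In Federated Learning (McMahan et al., 2017), a server trains a model on the data of $K$ clients by contacting a small cohort in each round. When local datasets differ, the average gradient of a cohort can be far from the global gradient. Many guarantees therefore assume a bound $G$ on this dissimilarity. Control variates remove the assumption (Karimireddy et al., 2020), but they require a separate record for every client.

GHBM (Zaccone et al., 2025a) avoids such records by building its momentum from the last $\tau$ rounds. If a fraction $C$ of the clients participates in a fixed cyclic order, a window of length $\tau=1/C$ contains every client once, and their deviations cancel. On this basis its authors state a non-convex rate that does not depend on $G$.

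Their experiments use uniform sampling instead, and they regard cyclicity as a technical assumption. They observe that it could be dropped by tracking individual clients over a coupon-collector window, but that this would conflict with Secure Aggregation. This leaves a concrete question. *Under uniform sampling, how long a window is needed to cancel heterogeneity from the averaged updates alone?*

One might expect an answer polynomial in $K$, since there are only $K$ unknown gradients. We show that the answer is governed by the number $N$ of possible cohorts, which is at least $(K/m)^m$.

**Contributions.**

- We prove that for $N^{2/3}/\mathrm{polylog}\,N$ rounds, no processing of the averaged updates improves on the error $G^2/(mT)$ of plain averaging (Theorem 4.6). This covers GHBM with any window, step sizes and number of local steps.
- We prove a converse. If the server knows the clients' deviations, the exact global gradient takes $N^{2/3+o(1)}$ rounds when $m\ge4$ and $m/K\to0$. Without this knowledge we place the exponent between $2/3$ and $2$ (Theorem 4.7).
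- When clients participate independently, we determine the exponent without side information. The answer is $e^{(1+o(1))m}$ rounds for $\log K\ll m\ll K$ (Theorem 4.8).

## 2 Related works

**Momentum and Heterogeneity.** Client-level momentum (Xu et al., 2021) converges without a dissimilarity bound under full participation (Cheng et al., 2024). Zaccone et al. (2025b) show that classical momentum loses this property under cyclic participation, and they note that their result does not apply to GHBM. Their bounds concern specific update rules, whereas ours allows an arbitrary server.

**Lower Bounds under Client Sampling.** Patel et al. (2022) show that heterogeneity is unavoidable when every round brings fresh clients from an infinite population. Finite populations behave differently. With indexed access, the optimal gradient complexity is $\Theta(K+\sqrt K L\Delta/\varepsilon^2)$ and involves no $G$ (Peng et al., 2026). We show that, seen through anonymous averages, $K$ clients can imitate an infinite population for exponentially long.

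**Finite Sums without Indices.** The closest work treats the case $m=1$. Arjevani (2017) proves that order $K^2$ queries are needed for high accuracy when the sampled index is hidden. Arjevani et al. (2020) recover the exact gradient in $\tilde O(K^2)$ queries by rounding empirical frequencies, and our general upper bound uses their estimator. We know of no earlier superpolynomial lower bound for a finite population in this setting. Ours exceeds $K^2$ from $m=4$ on.

**Secure and Anonymous Aggregation.** Secure Aggregation (Bonawitz et al., 2017) hides individual updates, but need not hide the list of participants. Participation information can be used to undo the aggregation across rounds (Lam et al., 2021). Our bound applies when the system hides that information (Talwar et al., 2023), and also when the algorithm ignores it, as GHBM does.

**Smoothness of Subset Sums.** Random subset sums are nearly uniform modulo an integer, by pairwise independence (Impagliazzo & Naor, 1996). Agrawal et al. (2013) give a version over lattices with Gaussian coefficients. We need a Hellinger estimate over the integers, including the tails. We obtain it by applying the second-moment idea at every scale and adapting the proof of Glaeser's (1963) inequality $p'^2\le 2p\|p''\|_\infty$. Our converse follows the idea of Erdős & Fuchs (1956) that Parseval's identity forces additive representation counts to fluctuate.

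## 3 Method

### 3.1 Setup

The objective is $f=\frac1K\sum_{i=1}^K f_i$, and the initial model is $0$. Round $t$ involves a cohort $\mathcal S^t$ of $m=CK$ clients, with $1\le m\le K/2$. We write $N=\binom Km$, so that $2^m\le(K/m)^m\le N\le(eK/m)^m$.

Local gradients are exact. The lower bounds therefore hold under any bound on the gradient noise. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c$ denotes a positive universal constant that may change between occurrences.

### 3.2 Anonymous Algorithms

In one *exchange*, the server broadcasts an integer $J$, vectors $w_0,\dots,w_J$ and scalars $\alpha_{jk}$. Each client $i\in\mathcal S^t$ computes

$$\theta_i^j=w_j+\sum_{k<j}\alpha_{jk}\nabla f_i(\theta_i^k),\qquad j=0,\dots,J.\tag{1}$$

The server then receives only $\frac1m\sum_{i\in\mathcal S^t}\theta_i^J$.

An *anonymous algorithm* makes finitely many exchanges per round and outputs $\hat\theta$ after $T$ rounds. Its broadcasts and its output are arbitrary randomized functions of everything it has received. Its memory and computation are unlimited.

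GHBM corresponds to $\alpha_{jk}=-\eta_l$ and $w_j=\theta^{t-1}+\frac{j\beta}{\tau J}(\theta^{t-1}-\theta^{t-\tau-1})$. The class also contains FedAvg, FedProx, FedCM and every adaptive server optimizer applied to their updates. It does not contain methods with client state, such as SCAFFOLD or the FedHBM variant of GHBM.

### 3.3 Hiding the Global Gradient in Cohort Sums

We use the one-dimensional problems

$$f_i(\theta)=\tfrac L2\theta^2-b_i\theta,\qquad f'(\theta)=L\theta-\bar b,\qquad \bar b=\tfrac1K\textstyle\sum_i b_i.\tag{2}$$

For a vector $b$ and a set $S$, write $b(S)=\sum_{i\in S}b_i$. By induction on $j$, the iterate in (1) is an affine function of $b_i$, with coefficients determined by the broadcast. Hence the server can simulate all of round $t$ from the single number

$$Y_t=b(\mathcal S^t)/m.\tag{3}$$

Conversely, one gradient step reveals $Y_t$. On (2), anonymous optimization is therefore the same as estimating $\bar b$ from $Y_1,\dots,Y_T$.

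The difficulty is that $Y_t$ has finite support and is observed exactly. For generic $b$, adding a constant to every $b_i$ moves the support off itself, and one round detects the change. We need a population whose cohort sums fill a long stretch of a lattice, with multiplicities that vary slowly.

## 4 Theoretical Discussion

We first determine how slowly these multiplicities can vary, and then derive the consequences for optimization. Table 1 shows that relaxing any one of four restrictions makes the problem polynomial. All proofs are in Appendix B.

**Table 1. Rounds needed to obtain the exact global gradient with constant probability.** The first four rows are justified in Appendix A.

| Relaxation of the model | Rounds |
|---|---|
| Participation is cyclic | at most $1/C$ |
| Clients keep state | $O(C^{-1}\log K)$ |
| The server uses the list of participants | $O(K/C)$ |
| Updates are unlabelled but not averaged | $O(K^2\log K)$ |
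| **None (Theorem 4.7)** | $\Omega(N^{2/3}/\log^{13}N)$ and $O(N^2\log N)$ |

### 4.1 Assumptions

**Assumption 4.1 (Smoothness and gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2 (Gradient dissimilarity).** For every $\theta$, $\frac1K\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le G^2$.

**Assumption 4.3 (Uniform sampling).** The cohorts $\mathcal S^t$ are independent uniformly random $m$-subsets of the clients.

### 4.2 How Smooth Can Cohort Sums Be?

For discrete laws, let $H(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2$. For $a\in\mathbb R^K$, let $H_m(a,s)$ be this quantity for the laws of $a(S)$ and $a(S)+s$, where $S$ is a uniform $m$-subset. Detecting the shift $s$ takes about $1/H_m(a,s)$ rounds.

**Constructing a Smooth Population.**

**Lemma 4.4 (Smooth cohort sums).** *Let $R\ge2$ be a power of two. There are a random vector $a\in\mathbb Z^K$ and an event $\mathcal E$ of probability at least $1/2$ on which $\frac1K\sum_i a_i^2\lesssim R^2$, such that for every $1\le m\le K/2$,*

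$$\mathbb E\big[H_m(a,1)\,\mathbf 1_{\mathcal E}\big]\ \lesssim\ \underbrace{\frac1{mR^2}}_{\text{(a) shift of the bulk}}+\underbrace{\frac RN\,m^8\log^{12}(KR)}_{\text{(b) counting noise}}.$$

Term (a) is the cost of shifting a Gaussian of variance $mR^2$ by one unit. Term (b) arises because the $N$ sums occupy roughly $R$ lattice points. Each count fluctuates like a Poisson variable and contributes about $1/N$. The two terms balance at $R\approx N^{1/3}$.

**Ruling Out Smoother Populations.** A structured population might seem able to avoid term (b). The next lemma shows that it can gain at most a factor $e^{O(m)}\,\mathrm{polylog}\,N$.

**Lemma 4.5 (Unavoidable roughness).** *If $4\le m\le K/2$, then $H_m(a,s)\ge c^mN^{-2/3}$ for all $a\in\mathbb R^K$ and all $s\ne0$.*

### 4.3 Lower Bound and Tightness

**Theorem 4.6.** *There is a universal $c_0>0$ with the following property. Let $L,\Delta,G>0$ and*

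$$1\le T\le\bar T:=c_0\,\frac{N^{2/3}}{\log^{13}N}.$$

*There are two problems of the form (2) that satisfy Assumptions 4.1 and 4.2 and have the same deviations $(b_i-\bar b)_i$. Under Assumption 4.3, every anonymous algorithm satisfies, on at least one of them,*

$$\mathbb E\,|f'(\hat\theta)|^2\ \gtrsim\ \min\Big\{L\Delta,\ \frac{G^2}{mT}\Big\}.$$

**Discussion.** The bound is tight on the family (2). The output $0$ has error at most $2L\Delta$, and the output $\frac1{LT}\sum_tY_t$ has expected error at most $G^2/(mT)$. So until round $\bar T$, the finiteness of the population is worth at most a constant factor in the worst case.

**Comparison with GHBM.** Take $G^2\ge mTL\Delta$. The error then stays at the order of its initial value. In particular, a $G$-independent guarantee

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^{t-1})\|^2\le\Phi\,\frac{L\Delta}T$$

for all $T$ requires $\Phi\gtrsim\lfloor\bar T\rfloor$, as one sees by outputting a random iterate. This holds even if the hyperparameters are tuned using $G$ and $T$.

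For fixed $C$, the factor $\Phi$ must therefore be exponential in $K$. Under cyclic participation, the same two problems can be solved exactly in $1/C$ rounds. The cyclic assumption of Zaccone et al. (2025a) thus cannot be replaced by uniform sampling, whatever momentum rule is used.

**When the Barrier Ends.** Let $T^\star$ be the least $T$ for which some estimator recovers $\bar b$ exactly from $Y_1,\dots,Y_T$, with probability at least $9/10$, for every $b\in\mathbb R^K$. Define $T^\circ$ in the same way for estimators that are also given the deviations $(b_i-\bar b)_i$.

**Theorem 4.7.** *Under Assumption 4.3,*

$$\bar T\le T^\circ\le T^\star\lesssim N^2\log N.$$

*If $m\ge4$, then also $T^\circ\le e^{O(m)}N^{2/3}\log N$. Hence $T^\circ=N^{2/3+o(1)}$ when $m\ge4$ and $m/K\to0$, and $T^\circ=\tilde\Theta(K^{2m/3})$ for every fixed $m\ge4$.*

The $N^2\log N$ estimator works for arbitrary objectives in any dimension. Combined with gradient descent, it finds an $\varepsilon$-stationary point in $\tilde O(N^2\lceil L\Delta/\varepsilon^2\rceil)$ rounds without Assumption 4.2. Guarantees free of $G$ therefore exist, and their cost is $N^{\Theta(1)}$.

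**Independent Participation.** Suppose instead that each client joins each round independently with probability $C$, and that the server sees the cohort size and the cohort average. Put $m=CK$ and define $T^\star$ as before.

**Theorem 4.8.** *If $C\to0$ and $m/\log K\to\infty$, then $T^\star=e^{(1+o(1))m}$.*

The upper bound discards every round except those with exactly one participant. To first order in the exponent, nothing is better than waiting for rounds in which no averaging takes place.

## 5 Conclusions

With stateless clients and anonymous averages, cyclic participation cancels heterogeneity in one period, while uniform sampling needs $\binom Km^{\Theta(1)}$ rounds. For about $\binom Km^{2/3}$ rounds, plain averaging is minimax optimal on our quadratic family.

These are worst-case results with unoptimized constants, and they do not contradict the empirical gains of GHBM. We have not determined the exponent of $T^\star$ for cohorts of fixed size, which lies between $2/3$ and $2$. By Lemma 4.5, raising the lower exponent when $m\ge4$ and $m/K\to0$ would require populations that are not translates of each other.

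## A Additional Discussion

**The Rows of Table 1.** In each case the server holds the model fixed and requests gradients.

- *Cyclic participation.* The average over one period is the global gradient.
- *Client state.* Each client sends its gradient on its first visit and zero afterwards. All clients appear within $O(C^{-1}\log K)$ rounds with high probability.
- *Known participants.* The server solves a linear system once the cohort indicators span $\mathbb R^K$. To bound the time, let $w\ne0$ be orthogonal to the current span. If $w$ is constant, then $w(S)\ne0$ always. Otherwise choose $i,j$ with $w_i\ne w_j$. Exactly one of them is sampled with probability at least $C$, and swapping them shows that $w(S)\neq0$ for at least half of those cohorts. The expected time to full rank is thus at most $2K/C$.
- *No averaging.* Keep one random update per round and use Lemma B.2 with $M=K$.

**On the Linearity of Local Updates.** The form (1) also matters. If clients could transmit arbitrary functions of their gradients, the server could recover the population average of any chosen bit in $\tilde O(K^2)$ rounds by rounding. Our lower bound does not cover such encodings.

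## B Proofs

### Preliminaries

We use the following standard facts (Tsybakov, 2009, Ch. 2). The quantity $\sqrt H$ is a metric, $H\le2$, and

$$\mathrm{TV}(P^{\otimes T},Q^{\otimes T})\le\sqrt{T\,H(P,Q)}.\tag{4}$$

In particular, $H_m(a,s)\le s^2H_m(a,1)$ for integers $s$. Markov's inequality for the square root of the likelihood ratio gives

$$P^{\otimes T}\big(\{x:Q^{\otimes T}(x)\ge P^{\otimes T}(x)\}\big)\le\big(1-H(P,Q)/2\big)^T.\tag{5}$$

Theorem 4 of Hoeffding (1963) states that a continuous convex function of a sum sampled without replacement has expectation at most that under sampling with replacement. For independent uniform $m$-subsets $S,S'$ and $z\in[0,1]$, it yields

$$\mathbb E\,z^{|S\setminus S'|}\le\big(C+(1-C)z\big)^m\le e^{-m(1-z)/2}.\tag{6}$$

For $h:\mathbb Z\to\mathbb R$, write $\hat h(\xi)=\sum_xh(x)e^{-i\xi x}$ and $\partial h(x)=h(x+1)-h(x)$. Convolution is denoted by $*$, and $\delta$ is the unit mass at $0$.

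Fix two functions on $\mathbb R$.

- Following Ingham (1934), let $\phi$ be the probability density proportional to $\prod_{k\ge1}\mathrm{sinc}^2(k^{-3/2}x/6)$, where $\mathrm{sinc}\,y=\sin y/y$. It is even, and its Fourier transform is supported in $[-1,1]$. Bounding the factors whose argument exceeds $e$ in modulus gives $\phi(x)\lesssim e^{-c|x|^{2/3}}$. Since $\phi$ is a density with finite variance, $\hat\phi(t)^2\le1-ct^2$ for $|t|\le2$.
- Let $\psi$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

For $\ell\ge1$ and $x\in\mathbb Z$, define

$$\gamma_\ell(x)=\frac{\phi(x/\ell)}{\ell},\qquad\psi_\ell(x)=\frac{\psi(x/\ell)}\ell,\qquad\omega_\ell(x)=\frac{c_\ell}{\ell}\Big(1+\frac{|x|}\ell\Big)^{-4},$$

where $c_\ell\asymp1$ makes $\omega_\ell$ sum to one. Note that $\sum_xx^2\omega_\ell(x)\lesssim\ell^2$.

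By Poisson summation, $\hat\gamma_\ell(\xi)=\hat\phi(\ell\xi)$ and $\hat\psi_\ell(\xi)=\hat\psi(\ell\xi)$ for $|\xi|\le\pi$. Thus $\gamma_\ell$ is a symmetric probability law, and

$$\psi_\ell*\gamma_\ell=\gamma_\ell,\qquad\psi_\ell*\psi_k=\psi_k\quad\text{for }k\ge2\ell.\tag{7}$$

### B.1 Technical Lemmas

**Lemma B.1 (Kernel bounds).** *The following hold pointwise, for $k,\ell\ge1$.*

*(i) $\omega_\ell(x+y)\le(1+|y|/\ell)^4\,\omega_\ell(x)$.*

*(ii) $(\ell/k)\,\omega_\ell\lesssim\omega_k\lesssim(k/\ell)^3\,\omega_\ell$ if $\ell\le k$.*

*(iii) $\omega_\ell*\omega_\ell+\gamma_\ell+|\psi_\ell|+\ell\,|\partial\psi_\ell|\lesssim\omega_\ell$.*

*(iv) $|\omega_\ell*\psi_k-\psi_k|\lesssim(\ell/k)^2\,\omega_k$ if $\ell\le2k$.*

*Proof.* Item (i) is the triangle inequality, and (ii) follows from $\omega_\ell(x)\asymp\ell^3/(\ell+|x|)^4$.

For the convolution in (iii), one of $|y|$ and $|x-y|$ is at least $|x|/2$. The corresponding factor in $\omega_\ell(y)\omega_\ell(x-y)$ is at most $16\,\omega_\ell(x)$. The other terms in (iii) are bounded using the decay of $\phi$, $\psi$ and $\psi'$.

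For (iv), symmetry gives

$$(\omega_\ell*\psi_k-\psi_k)(x)=\tfrac12\sum_y\omega_\ell(y)\big[\psi_k(x+y)+\psi_k(x-y)-2\psi_k(x)\big].$$

If $|y|\le(k+|x|)/2$, Taylor's theorem bounds the bracket by $O((y/k)^2\omega_k(x))$. These terms contribute $O((\ell/k)^2\omega_k(x))$.

The remaining $y$ satisfy $\omega_\ell(y)\lesssim(\ell/k)^3\omega_k(x)$, and their total $\omega_\ell$-mass is $O((\ell/k)^3)$. Since $\|\psi_k\|_1\lesssim1$ and $|\psi_k(x)|\lesssim\omega_k(x)$, they contribute $O((\ell/k)^3\omega_k(x))$. ∎

**Lemma B.2 (Rounding frequencies; Arjevani et al., 2020).** *The uniform law on a multiset of known size $M$, and hence its mean, can be recovered exactly from $\lceil2M^2\log(2M/p)\rceil$ independent samples, with probability at least $1-p$.*

*Proof.* There are at most $M$ distinct values, and their probabilities are multiples of $1/M$. By Hoeffding's inequality and a union bound, with probability at least $1-p$ every empirical frequency has error less than $1/(2M)$. Round each frequency to the nearest multiple of $1/M$. ∎

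### B.2 Proofs of Main Lemmas

**Proof of Lemma 4.4** (Smooth cohort sums)

*The population.* Let

$$a_i=\sum_{\ell\in\{2,4,\dots,R\}}u_i^\ell,\qquad u_i^\ell\sim\gamma_\ell\ \text{ independent}.$$

Then $\mathbb E a_i=0$ and $\mathbb E a_i^2\lesssim R^2$. For a large universal $c_1$, let $\mathcal E$ be the event that $\frac1K\sum_ia_i^2\le c_1R^2$ and that $|u_i^\ell|\le c_1\ell\log^2(KR)$ for all $i$ and $\ell$. Markov's inequality and the tail bound on $\phi$ give $\Pr(\mathcal E)\ge1/2$.

Now fix $m$ and put $\Gamma=c_1m\log^2(KR)$. On $\mathcal E$, every cohort satisfies

$$|u^\ell(S)|\le\Gamma\ell,\qquad|a(S)|\le2\Gamma R.\tag{8}$$

Let $n(x)$ be the number of cohorts with $a(S)=x$. Then $N\,H_m(a,1)=\sum_x(\partial\sqrt n\,(x))^2$.

*The decomposition.* Let $\Lambda$ be the power of two with $R\sqrt m\le\Lambda<2R\sqrt m$. From now on the scales $\ell$ and $k$ range over $\{2,4,\dots,\Lambda\}$, a set of size $O(\log(KR))$. Define

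$$\lambda_\ell=\omega_\ell*n,\qquad h_\ell=n-\psi_\ell*n,\qquad r_\ell=h_{\min\{\ell,R\}},\qquad v_\ell=h_\ell-r_\ell.$$

Thus $\lambda_\ell>0$ is a local average of $n$, and $h_\ell=r_\ell+v_\ell$ is its high-frequency part. For a function $h$, write

$$[h]_\ell(x)=|h(x)|+|h(x+1)|+(\omega_\ell*|h|)(x).$$

We will control $\partial\sqrt n$ by the two functions

$$X=1+\sum_\ell\frac{[r_\ell]_\ell}{\sqrt{\lambda_\ell}},\qquad D=\frac{\lambda_\Lambda}{\Lambda^2}+\sum_\ell\frac{[v_\ell]_\ell}{\ell^2}.$$

*Step 1: bounding $X$.* Fix $\ell$ and let $q=\min\{\ell,R\}$. Condition on $a'=a-u^q$, and let $n'$ count the cohort sums of $a'$. With $\kappa=\delta-\psi_q$,

$$r_\ell(x)=\sum_S\kappa\big(x-a'(S)-u^q(S)\big).$$

If $S\ne S'$, choose $i\in S\setminus S'$ and integrate over $u_i^q$ first. Since $\kappa*\gamma_q=0$ by (7), the product of the terms for $S$ and $S'$ has conditional mean zero. Therefore

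$$\mathbb E[r_\ell^2\mid a']=\kappa^2*\gamma_q^{*m}*n'.$$

We have $\kappa^2\lesssim\delta+\omega_q$, so $\kappa^2*\gamma_q\lesssim\omega_q$ by Lemma B.1(iii). A sum $U$ of $m-1$ independent draws from $\gamma_q$ satisfies $\mathbb E(1+|U|/q)^4\lesssim m^2$. By (i), (ii) and $\ell/q\le2\sqrt m$,

$$\mathbb E[r_\ell^2\mid a']\lesssim m^2\,\omega_q*n'\lesssim m^3\,\omega_\ell*n'.$$

Jensen's inequality, together with (i) and (iii), gives the same bound for $\mathbb E\big[[r_\ell]_\ell^2\mid a'\big]$.

On $\mathcal E$, (8) and (i) give $\omega_\ell*n'\le(1+\Gamma)^4\lambda_\ell$. Hence

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{[r_\ell]_\ell^2}{\lambda_\ell}\Big]\le(1+\Gamma)^4\,\mathbb E\Big[\frac{[r_\ell]_\ell^2}{\omega_\ell*n'}\Big]\lesssim m^3\Gamma^4.$$

Applying Cauchy–Schwarz to the sum over scales, we obtain for every $x$

$$\mathbb E\big[X(x)^2\mathbf 1_{\mathcal E}\big]\lesssim m^7\log^{10}(KR).\tag{9}$$

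*Step 2: bounding $D$.* We have $v_\ell=0$ for $\ell\le R$. For $\ell>R$, we have $v_\ell=(\psi_R-\psi_\ell)*n$. The Fourier multiplier here has modulus at most one and is supported in $1/\ell\le|\xi|\le2/R$.

Let $g$ be the characteristic function of $a_i$. For $|\xi|\le2/R$, it satisfies $|g(\xi)|^2\le\hat\phi(R\xi)^2\le1-cR^2\xi^2$. By (6),

$$\mathbb E|\hat n(\xi)|^2=N^2\,\mathbb E_{S,S'}|g(\xi)|^{2|S\setminus S'|}\le N^2e^{-c\Lambda^2\xi^2}.$$

Put $t=\Lambda/\ell\ge1$. Parseval's identity gives $\mathbb E\|v_\ell\|_2^2\lesssim N^2\Lambda^{-1}e^{-ct^2}$.

Moreover, $|v_\ell|\lesssim(\omega_R+\omega_\ell)*n$ and $\mathbb E\,a(S)^2\lesssim\Lambda^2$. It follows that $\mathbb E\sum_xx^2|v_\ell(x)|\lesssim N\Lambda^2$.

Use Cauchy–Schwarz on $|x|\le t^2\Lambda$ and this second-moment bound elsewhere. The result is

$$\mathbb E\|v_\ell\|_1\lesssim Nte^{-ct^2}+Nt^{-4}\lesssim Nt^{-4}.$$

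Since $\sum_x\lambda_\Lambda(x)=N$ and $\sum_x[v_\ell]_\ell(x)=3\|v_\ell\|_1$, we conclude that

$$\mathbb E\sum_xD(x)\lesssim\frac N{\Lambda^2}\Big(1+\sum_{t=1,2,4,\dots}t^{-2}\Big)\lesssim\frac N{mR^2}.\tag{10}$$

*Step 3: local averages are controlled by point values.* This step and the next are deterministic, and all inequalities are evaluated at a fixed point $x$. Let $Z=\sqrt{X^2+D}$.

Since $h_{2k}-h_k=(\psi_k-\psi_{2k})*n$, equation (7) gives

$$h_{2k}-h_k=\psi_{k/2}*(h_{2k}-h_k).\tag{11}$$

Telescoping,

$$n=h_\ell+\sum_{\ell\le k<\Lambda}\psi_{k/2}*(h_{2k}-h_k)+\psi_\Lambda*n.$$

Convolve this identity with $\omega_\ell-\delta$. By Lemma B.1(iv) and $\omega_{k/2}\asymp\omega_k\asymp\omega_{2k}$,

$$|\lambda_\ell-n|\lesssim\sum_{k\ge\ell}\Big(\frac\ell k\Big)^2\big([r_k]_k+[v_k]_k\big)+\Big(\frac\ell\Lambda\Big)^2\lambda_\Lambda.$$

For $k\ge\ell$, item (ii) gives $\lambda_k\lesssim(k/\ell)^3\lambda_\ell$, so $(\ell/k)^2\sqrt{\lambda_k}\lesssim\sqrt{\lambda_\ell}$. Therefore $|\lambda_\ell-n|\lesssim X\sqrt{\lambda_\ell}+\ell^2D$. Absorbing $\sqrt{\lambda_\ell}$ by the AM–GM inequality yields

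$$\lambda_\ell\lesssim n+\ell^2Z^2.\tag{12}$$

*Step 4: differentiating.* Since $v_R=0$, equation (11) gives $v_\ell=\sum_{R\le k<\ell}\psi_{k/2}*(v_{2k}-v_k)$. By Lemma B.1(iii),

$$|\partial v_\ell|\lesssim\sum_{k\le\ell}\frac{[v_k]_k}k\le\ell D.$$

Also $|\partial r_\ell|\le X\sqrt{\lambda_\ell}\le\ell X^2+\lambda_\ell/\ell$ and $|\partial\psi_\ell*n|\lesssim\lambda_\ell/\ell$. As $n=r_\ell+v_\ell+\psi_\ell*n$, we obtain at every scale

$$|\partial n|\lesssim\ell Z^2+\lambda_\ell/\ell.\tag{13}$$

There are two cases.

- If $\sqrt n/Z\le\Lambda$, take the smallest scale $\ell\ge\sqrt n/Z$. Then $\ell\le2+2\sqrt n/Z$, and $\lambda_\ell\lesssim\ell^2Z^2$ by (12).
- Otherwise take $\ell=\Lambda<\sqrt n/Z$. Then $\lambda_\ell\le\ell^2Z^2$ by the definition of $D$.

In both cases (13) gives $|\partial n|\lesssim Z\sqrt n+Z^2$.

If $\sqrt n\ge Z$, use $|\partial\sqrt n|\le|\partial n|/\sqrt n$. Otherwise use $|\partial\sqrt n|\le\sqrt{|\partial n|}$. Either way,

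$$(\partial\sqrt n)^2\lesssim X^2+D.\tag{14}$$

*Step 5: summing.* On $\mathcal E$, (8) shows that $\partial\sqrt n$ vanishes outside the deterministic interval $|x|\le2\Gamma R+1$. Sum (14) over this interval and apply (9) and (10):

$$N\,\mathbb E\big[H_m(a,1)\mathbf 1_{\mathcal E}\big]\lesssim R\,m^8\log^{12}(KR)+\frac N{mR^2}.\qquad∎$$

**Proof of Lemma 4.5** (Unavoidable roughness)

Let $P$ and $Q$ be the laws of $a(S)$ and $a(S)+s$, and write $H=H(P,Q)$. An extreme atom of $P$ lies outside the support of $Q$, so $H\ge1/N$. This proves the claim when $K<10^5m$, because then $N\le(10^5e)^m$. Assume from now on that $K\ge10^5m$.

The additive group generated by $a_1,\dots,a_K,s$ is isomorphic to some $\mathbb Z^r$. It has a homomorphism to $\mathbb Z$ that is injective on the finite union of the two supports. Applying it leaves $H$ unchanged, so we may assume $a\in\mathbb Z^K$ and $s\in\mathbb Z\setminus\{0\}$.

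*Step 1: reduction to an $\ell_2$ bound.* Let $p=\max_xP(x)$. Along a progression of step $s$ through a maximizer, $P$ rises from $0$ to $p$ and returns to $0$. Hence $p\le\mathrm{TV}(P,Q)\le\sqrt H$. Since $(\sqrt P+\sqrt Q)^2\le4p$,

$$\|P-Q\|_2^2\le4pH\le4H^{3/2}.\tag{15}$$

Let $A(z)=\sum_iz^{a_i}$, and let $E_k(z)$ be the $k$-th elementary symmetric polynomial in $z^{a_1},\dots,z^{a_K}$. All integrals below are over the unit circle with normalized measure. By Parseval's identity,

$$N^2\|P-Q\|_2^2=\int|1-z^s|^2\,|E_m(z)|^2.\tag{16}$$

*Step 2: comparing $E_m$ with $A^m$.* Define

$$\mathcal G=\big\{z:\ |A(z)|\ge12m,\ \ |A(z^i)|\le2^{i-1}|A(z)|\ \text{for all }i\ge2\big\}.$$

We claim that on $\mathcal G$ we have $|E_k|\ge\frac{|A|}{2m}|E_{k-1}|$ for $1\le k\le m$. Newton's identity reads

$$kE_k(z)=\sum_{i=1}^k(-1)^{i-1}A(z^i)E_{k-i}(z).$$

By induction, $|E_{k-i}|\le6^{-(i-1)}|E_{k-1}|$. The terms with $i\ge2$ therefore have total modulus at most

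$$|A||E_{k-1}|\sum_{i\ge2}3^{-(i-1)}=\tfrac12|A||E_{k-1}|.$$

This proves the claim, and consequently

$$|E_m|\ge\big(|A|/(2m)\big)^m\quad\text{on }\mathcal G.\tag{17}$$

*Step 3: $A$ is large on $\mathcal G$.* Let $j=\lfloor m/4\rfloor$, so that $j\ge\max\{1,m/7\}$. The integral $M=\int|A|^{2j}$ counts pairs of ordered $j$-tuples of clients with equal sums. Counting only pairs that are orderings of the same $j$-set,

$$M\ge\binom Kj(j!)^2\ge\Big(\frac{Kj}{e^2}\Big)^j\ge\Big(\frac{Km}{52}\Big)^j.$$

The set where $|A|<12m$ contributes at most $(144m^2)^j\le M/6$ to this integral.

The map $z\mapsto z^i$ preserves the measure. So the set where $|A(z^i)|>2^{i-1}|A(z)|$ contributes at most $4^{-j(i-1)}M$, and these contributions sum to at most $M/3$. Thus $\int_{\mathcal G}|A|^{2j}\ge M/2$.

Hölder's inequality now gives

$$\frac M2\le\Big(\int_{\mathcal G}|A|^{2m}|1-z^s|^2\Big)^{j/m}\Big(\int|1-z^s|^{-2j/(m-j)}\Big)^{1-j/m}.$$

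The last integral does not depend on $s$. It is bounded by a universal constant, because $2j/(m-j)\le2/3$. Since $m/j\le7$,

$$\int_{\mathcal G}|A|^{2m}|1-z^s|^2\gtrsim(Km/52)^m.$$

With (16) and (17), this gives

$$N^2\|P-Q\|_2^2\gtrsim\Big(\frac K{208\,m}\Big)^m\ge(208e)^{-m}N.$$

Substituting into (15) completes the proof. ∎

### B.3 Proofs of the Theorems

**Proof of Theorem 4.6** (Lower bound)

Let $R$ be the largest power of two not exceeding $N^{1/3}/(m^3\log^4N)$. Recall that $m\le\log_2N$ and $K\le N$. If $c_0$ is small, the condition $\bar T\ge1$ forces $N$ to be large enough that $R\ge2$.

For this $R$, term (b) of Lemma 4.4 is at most a constant times term (a). Conditioning on $\mathcal E$, we obtain a fixed $a\in\mathbb Z^K$ and universal constants $c_1,c_2$ with

$$\frac1K\sum_ia_i^2\le c_1R^2,\qquad H_m(a,1)\le\frac{c_2}{mR^2}.$$

Also $mR^2\gtrsim N^{2/3}/\log^{13}N$. For small $c_0$, the integer

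$$s=\Big\lfloor\sqrt{mR^2/(4c_2T)}\Big\rfloor$$

is therefore at least $1$. It satisfies $s^2\gtrsim mR^2/T$ and $T\,H_m(a,s)\le1/4$.

Let $\bar a$ be the mean of $a$. For $\rho>0$, define two problems of the form (2) by

$$b_i^\pm=\rho\,(a_i-\bar a)\pm\mu,\qquad\mu=\frac{\rho s}{2m}.$$

Their squared dissimilarity is at most $c_1\rho^2R^2$, and their initial gap is $\mu^2/(2L)$. Choose the largest $\rho$ for which these two quantities are at most $G^2$ and $\Delta$, respectively. Then

$$\mu^2=\min\Big\{2L\Delta,\ \frac{G^2s^2}{4c_1m^2R^2}\Big\}\gtrsim\min\Big\{L\Delta,\ \frac{G^2}{mT}\Big\}.$$

The observations (3) are $Y_t=\frac\rho m\big(a(\mathcal S^t)-m\bar a\pm s/2\big)$. By (4), the two laws of $(Y_1,\dots,Y_T)$ are within total variation $1/2$. By Section 3.3, the same holds for the two laws of $\hat\theta$.

For every $\theta$ we have $(L\theta-\mu)^2+(L\theta+\mu)^2\ge2\mu^2$. Integrate this against the minimum of the two output laws, which has mass at least $1/2$. The two expected errors then sum to at least $\mu^2$, so one of them is at least $\mu^2/2$. ∎

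**Proof of Theorem 4.7** (Exact recovery)

For $T\le\bar T$, the two populations above have equal deviations and different means, and their observation laws are within total variation $1/2$. Any estimator therefore succeeds with probability at most $3/4$ on one of them. Thus $\bar T\le T^\circ\le T^\star$.

At a fixed model $\theta$, the averaged gradient is uniform on a multiset of $N$ vectors whose mean is $\nabla f(\theta)$. Lemma B.2 gives $T^\star\lesssim N^2\log N$.

Now suppose $m\ge4$ and that the deviations $a_i=b_i-\bar b$ are known. Since $mY_t=a(\mathcal S^t)+m\bar b$, the first observation leaves at most $N$ candidates for $\bar b$, including the true one. Return the candidate of greatest likelihood on the next $T$ observations.

Distinct candidates give laws that are nonzero translates of each other. By Lemma 4.5 and (5), the error probability is at most

$$N\exp\big(-Tc^mN^{-2/3}/2\big).$$

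This proves $T^\circ\le e^{O(m)}N^{2/3}\log N$. Finally, $\log N\ge m\log(K/m)$, so $e^{O(m)}=N^{o(1)}$ when $m/K\to0$. ∎

**Proof of Theorem 4.8** (Independent participation)

*Upper bound.* A round has exactly one participant with probability $KC(1-C)^{K-1}=e^{-(1+o(1))m}$. Such rounds provide independent uniform samples from the multiset $\{b_i\}$. By Lemma B.2, $O(K^2\log K)=e^{o(m)}$ of them suffice.

*Lower bound.* Let $N_k=\binom Kk$ and $\varrho=C/(1-C)$. The cohort has size $k$ with probability $\pi_k=(1-C)^KN_k\varrho^k$.

Compare the populations $(a_i)$ and $(a_i+1)$. For one round, their squared Hellinger distance is

$$H=\sum_{k\ge1}\pi_kH_k(a,k)\le K^2\sum_{1\le k\le K/2}\pi_kH_k(a,1)+2\cdot2^KC^{K/2}.$$

The last term is at most $e^{-m}$ when $C$ is small.

Apply Lemma 4.4 with a power of two $R\in[e^{m/2},2e^{m/2})$. The same $a$ and $\mathcal E$ serve all cohort sizes. Fix $\alpha\in(0,1)$. Since $H_k\le2$ and $\min\{1,y\}\le y^\alpha$,

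$$\mathbb E\big[H_k(a,1)\mathbf 1_{\mathcal E}\big]\le K^{O(1)}\big(R^{-2}+(R/N_k)^\alpha\big).$$

By the binomial theorem, uniformly in $k$,

$$\pi_kN_k^{-\alpha}=(1-C)^K\big(N_k\varrho^{k/(1-\alpha)}\big)^{1-\alpha}\le\exp\big(-m+K\varrho^{1/(1-\alpha)}\big)=e^{-m+o(m)}.$$

Summing over $k$ shows that some $a$ has $H\le e^{-(1-\alpha/2-o(1))m}$. By (4), exact recovery with probability $9/10$ on both populations needs more than $1/(4H)$ rounds. Since $\alpha$ can be taken arbitrarily small, $T^\star\ge e^{(1-o(1))m}$. ∎
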